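# Slowly evolving geometry in recurrent neural networks: the lifetime of a tailored geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long the extremely diluted Hopfield network of Wemmenhove, Skantzos and Coolen, whose connectivity evolves adiabatically slowly, keeps a geometry tailored to one pattern. For every neuron temperature $T<1$, every replica dimension $n>0$ and all sufficiently small storage ratios $\alpha$ (depending on $T$ and $n$), we prove that a geometry started in the equilibrium state of one pattern survives for a time $\exp[N\Delta+o(N)]$. The exponent $\Delta$ is the difference between the replica-symmetric free energies at dimensions $n/2$ and $n$, divided by the connectivity temperature. It vanishes linearly with $\alpha$. At arbitrary load we bound the exponent of the geometry's relaxation time by a constant independent of $\alpha$. For $n\le1$ and $T\ge1$ this constant is zero.

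PACS numbers: 75.10.Nr, 05.20.-y, 64.60.My

## 1. Introduction

Recurrent neural networks with frozen Hebbian bonds have a well developed equilibrium theory, for both full [1, 2] and diluted [3] connectivity. When the bonds also evolve, slowly and at their own temperature, the stationary state is described by a replica theory whose dimension $n$ is the ratio of the two temperatures [4, 5, 6]. Wemmenhove, Skantzos and Coolen [7] applied this idea to the geometry of a diluted network, keeping the bond values fixed. They found that the geometry tailors itself to one pattern, which can then be recalled at arbitrarily large load. They also reported very long equilibration times, which confined their simulations to a few hundred neurons.

Rigorous work on real replica dimensions has mainly concerned free energies and their fluctuations [8, 9, 10]. Sharp escape times are known for mean-field spin dynamics with frozen disorder (see e.g. [11, 12]), and long-lived states of annealed couplings have been seen in simulations [13]. We know of no earlier bounds on the time-scales of the process in [7]. Since the neurons are always in equilibrium, they cross their own barriers at no cost, and only the geometry can remember which pattern is being recalled. Here we ask how long it does so.

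We work in the extreme dilution regime. For $T<1$ and sufficiently small $\alpha$ we find the lifetime exponent exactly:
$$\Delta=\tilde\beta\,(f_{n/2}-f_n). \tag{1}$$
Here $f_n$ is the replica-symmetric (RS) retrieval free energy of [7], and $\tilde\beta$ is the inverse connectivity temperature. In the transition state the $n$ replicas are shared equally between two patterns. This resembles Marcus' picture of electron transfer [14], where a slow environment must make two states of a fast system degenerate. The main task is to prove that the space of geometries contains no worse bottleneck. We also show that, although the retrieval phase of [7] is unbounded in $\alpha$, raising $\alpha$ can increase the relaxation exponent only up to a fixed ceiling. No replica ansatz is assumed, and $n$ need not be an integer.

## 2. Definitions

We have neurons $\sigma\in\{-1,1\}^N$ and $p$ independent uniform patterns $\xi^\mu\in\{-1,1\}^N$, and write $\xi_i=(\xi_i^1,\ldots,\xi_i^p)$. Throughout, $c\to\infty$, $c/N\to0$ and $p/c\to\alpha>0$. A geometry is a vector $x$ of variables $x_e\in\{0,1\}$, one for each pair $e=\{i,j\}$. We put
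$$J_e=\frac{\xi_i\cdot\xi_j}{c},\qquad \sigma_e=\sigma_i\sigma_j,\qquad \mathbf m(\sigma)=\frac1N\sum_i\xi_i\sigma_i,\qquad R(\sigma,\sigma')=\frac{\sigma\cdot\sigma'}N .$$
Let $\beta=1/T$ and $\tilde\beta=n\beta$. For a set $S$ of neuron states define
$$Z_S(x)=2^{-N}\sum_{\sigma\in S}\exp\Big(\beta\sum_e x_eJ_e\sigma_e\Big),$$
and let $Z$ be the unrestricted sum. Under the measure $P$, with expectation $\mathbb E$, bonds are present independently with probability $\rho=c/(N+c)$. The equilibrium law of the geometry is
$$\pi(x)=P(x)Z(x)^n/\mathbb EZ^n .$$
In the Glauber dynamics of [7], each $x_e$ is resampled at rate one from its conditional law under $\pi$. We denote the inverse spectral gap of this process by $t_{\rm rel}$.

Let $S_\mu$ be the set of states with $|m^\mu(\sigma)|>|m^{\mu'}(\sigma)|$ for all $\mu'\ne\mu$. A geometry is *tailored* to pattern $\mu$ if it belongs to
$$\Omega_\mu=\{x:\ Z_{S_\mu}(x)>Z(x)/2\}.$$
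These sets are disjoint. The *lifetime* $\tau$ is the exit time from $\Omega_1$ of the process started from $\pi(\cdot|\Omega_1)$.

We write $A\lesssim B$ for $A\le e^{o(N)}B$, and $A\simeq B$ if this holds in both directions. The geometry $x^e$ is $x$ with bond $e$ switched. The boundary $\partial A$ of a set $A$ of geometries consists of all $x$ such that, for some $e$, exactly one of $x,x^e$ lies in $A$. Finally,
$$\mathcal D_\nu(f)=\sum_x\nu(x)\sum_e[f(x^e)-f(x)]^2 .$$
Since $|J_e|\le p/c$ is bounded, $\mathcal D_\pi$ agrees with the Dirichlet form of the dynamics up to a factor $O(N)$.

We need only the following properties of the patterns, which hold with probability tending to one:
$$\Big\|\frac1N\sum_i\xi_i\xi_i^{\sf T}-I\Big\|=o(1), \tag{2}$$
$$\rho\sum_e|J_e|^3=o(N),\qquad \max_\sigma\Big|\sum_e\Big(\rho J_e^2-\frac\alpha N\Big)\sigma_e\Big|=o(N), \tag{3}$$
$$\frac1N\sum_i(|\xi_i\cdot v|-u)^2\ge\kappa\, d_u(v)^2-o(1)\qquad(|v|\le2,\ 0<u\le1). \tag{4}$$
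Here $\kappa>0$ is an absolute constant, and $d_u(v)=\min_{\mu,\pm}|v\pm u\mathbf e_\mu|$ is the distance from $v\in\mathbb R^p$ to the nearest pure vector of length $u$.

Property (2) is standard for $p=o(N)$ [15], and the first part of (3) follows from Markov's inequality. For the second part put $K_{ij}=(\xi_i\cdot\xi_j)^2/p-1$ and $K_{ii}=0$. The mean of ${\rm tr}\,K^4$ is $O(N^3+N^4/p^2)$, so $\|K\|=o(N)$, which suffices.

Property (4) is a form of the Friedgut–Kalai–Naor inequality [16]. By (2), symmetrization and contraction [15], its left side equals $\||L|-u\|_2^2+o(1)$ uniformly, where $L=\xi\cdot v$ for a uniform sign vector $\xi$. Bonami's inequality for quadratic polynomials gives
$$\|L^2-u^2\|_2\le9\|L^2-u^2\|_1\le9(|v|+u)\,\||L|-u\|_2 .$$
On the other hand,
$$\|L^2-u^2\|_2^2\ge(|v|^2-u^2)^2+2|v|^2\big(|v|^2-\max_\mu (v^\mu)^2\big).$$
Treating $|v|\ge u/2$ and $|v|<u/2$ separately, one sees that this is at least a constant times $(|v|+u)^2d_u(v)^2$. This proves (4). From now on we fix patterns satisfying (2)–(4).

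## 3. Equilibrium analysis

### 3.1. Reduction to Gaussian bonds

Put $b^2=\alpha\beta^2$ and $X(\sigma)=\beta\sum_e(x_e-\rho)J_e\sigma_e$. Uniformly in $x$ and $\sigma$,
$$\beta\sum_ex_eJ_e\sigma_e=X(\sigma)+\tfrac12\beta N|\mathbf m(\sigma)|^2+o(N). \tag{5}$$
Let $G$ be the centred Gaussian field with covariance $Nb^2R(\sigma,\sigma')^2/2$.

**Lemma 1.** *Let $F(X)=\prod_l\big(\sum_\sigma\psi_l(\sigma)e^{X(\sigma)}\big)^{a_l}$, with nonzero weight functions $\psi_l\ge0$ and real exponents such that $\sum_l|a_l|$ is bounded. Then $\mathbb EF(X)\simeq\mathbb EF(G)$, uniformly in the weights.*

*Proof.* We use Lindeberg's method, as in [17]. The first three derivatives of $F$ with respect to one coupling are bounded by $CF$. Replacing $\beta(x_e-\rho)J_e$ by a Gaussian of equal variance therefore multiplies $\mathbb EF$ by $1+O(\rho|J_e|^3)$. By (3), all these replacements together cost a factor $e^{o(N)}$.

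For a Gaussian field with covariance $C_t$, integration by parts gives
$$\frac{d}{dt}\mathbb EF=\frac12\mathbb EF\Big[\sum_la_l\langle\dot C_t(\sigma,\sigma)\rangle_l+\sum_{l,l'}a_l(a_{l'}-\delta_{ll'})\langle\dot C_t(\sigma,\sigma')\rangle_{l,l'}\Big], \tag{6}$$
where $\sigma,\sigma'$ are drawn independently from the Gibbs measures of the indicated factors. By (3), the covariance obtained after the replacements differs from that of $G$ by $o(N)$ uniformly. Linear interpolation completes the proof. ∎

### 3.2. Calculation of mixed moments

Fix $T<1$ and $n>0$. Constants in this subsection do not depend on $b$. With $Dz$ the standard Gaussian measure and $\Xi=\beta m+b\sqrt q\,z$, the RS equations of [7] at dimension $a$ are
$$m=\frac{\int Dz\,\tanh\Xi\,\cosh^a\Xi}{\int Dz\,\cosh^a\Xi},\qquad q=\frac{\int Dz\,\tanh^2\Xi\,\cosh^a\Xi}{\int Dz\,\cosh^a\Xi}.$$
At $b=0$ they have the nondegenerate solution $(m_*,m_*^2)$, where $m_*=\tanh\beta m_*>0$. For small $b$ this continues to a solution $(m_a,q_a)$ which is smooth in $b^2$ and $a\in[0,n]$. Its free energy is
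$$f_a=\tfrac12m_a^2+\tfrac14\alpha\beta[2q_a+(a-1)q_a^2]-\frac{u_a(\beta m_a)}\beta,\qquad u_a(h)=\frac1a\log\!\int\! Dz\cosh^a(h+b\sqrt{q_a}z), \tag{7}$$
with $a=0$ understood as a limit. Put $\varphi(a)=a(b^2/4-\beta f_a)$ and
$$g(\beta)=\max_h\,[\log\cosh h-h^2/2\beta].$$
Expansion in $b^2$ gives, in $C^2[0,n]$,
$$\varphi(a)=ag(\beta)+\tfrac14b^2a[1+(a-1)m_*^4]+O(b^4). \tag{8}$$
Hence $\varphi$ is strictly convex for small $b>0$, and the exponent (1) satisfies
$$\Delta=\varphi(n)-2\varphi(n/2)=\max_{0\le s\le n}[\varphi(n)-\varphi(n-s)-\varphi(s)]>0. \tag{9}$$

We linearize the quadratic term in (5) by defining, for $|v|\le2$,
$$Y(v)=2^{-N}\sum_\sigma\exp\big[X(\sigma)+\beta N(v\cdot\mathbf m(\sigma)-|v|^2/2)\big].$$
Our route from pattern 1 to pattern 2 will be the family of probability measures
$$\nu_s\propto P\;Y(m_{n-s}\mathbf e_1)^{n-s}\,Y(m_s\mathbf e_2)^s,\qquad 0\le s\le n. \tag{10}$$
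Fix an integer $k\ge\max(n,2)$. Draw $x$ from $\nu_s$, and then draw $k$ independent states from the Gibbs measure of each of the two factors $Y$. We call these $2k$ replicas $\vec\sigma$, and their marginal law $\hat\nu_s$.

**Lemma 2.** *There is $\eta>0$ such that, for all sufficiently small $b$, the following hold uniformly in $|v|,|v'|\le2$ and $s\in[0,n]$.*

*(i) $\mathbb EY(v)^n\lesssim\exp N[\varphi(n)-\eta\, d_{m_n}(v)^2]$.*

*(ii) If $v$ and $v'$ attain their largest absolute components at two different indices, then $\mathbb E[Y(v)Y(v')]^{n/2}\lesssim e^{2N\varphi(n/2)}$.*

*(iii) The normalization constant of (10) is $\simeq e^{N[\varphi(n-s)+\varphi(s)]}$.*

*(iv) There is a law $Q$ for $\vec\sigma$, a product over the $N$ sites, such that $\hat\nu_s(B)\gtrsim1$ implies $Q(B)\gtrsim1$.*

*Proof.* We adapt the quadratic coupling arguments of Guerra and Toninelli [18] and Latała [19, section 1.4] to real exponents. By Lemma 1 we may replace $X$ by $G$. Let $a_1,a_2\ge0$ have sum $n$, and let $v_1,v_2$ have nearest pure vectors along two different patterns. Put $d_l=d_{m_{a_l}}(v_l)$.

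Let $Y_l$ be $Y(v_l)$ with $G(\sigma)$ replaced by $\sqrt t\,G(\sigma)+b\sqrt{(1-t)q_{a_l}}\,z_l\cdot\sigma$, where $z_1,z_2$ are independent standard Gaussian vectors. Brackets denote the Gibbs average over $k$ replicas of each system. Let $D(\vec\sigma)$ be the sum of $(R-\bar q)^2$ over all pairs of replicas, with $\bar q=q_{a_l}$ within system $l$ and $\bar q=0$ between the systems. For $\Phi(\vec\sigma)\ge0$ define
$$M_t(\Phi)=e^{-N\gamma t}\,\mathbb E\,Y_1^{a_1}Y_2^{a_2}\langle\Phi\rangle,\qquad \gamma=\tfrac14b^2\sum_la_l[1-2q_{a_l}+(1-a_l)q_{a_l}^2].$$

For each fixed $\vec\sigma$ we apply (6), with $2k$ point masses of exponent one and two factors $Y_l^{a_l-k}$. The covariance derivative is $\frac12Nb^2[(R-\bar q)^2-\bar q^2]$. The constant and diagonal terms add up to $N\gamma$. The squares which pair a point mass with a factor $Y_l$ have coefficients proportional to $a_l-k\le0$, and can be dropped. Thus, for a constant $K=K(k)$,
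$$\frac d{dt}M_t(\Phi)\le Kb^2N\,M_t\big((D+\langle D\rangle)\Phi\big),\qquad\Big|\frac d{dt}M_t(1)\Big|\le Kb^2N\,M_t(D). \tag{11}$$
The second bound is (6) applied directly to $Y_1^{a_1}Y_2^{a_2}$. For $\lambda\ge0$ we have $\langle D\rangle\langle e^{\lambda ND}\rangle\le\langle De^{\lambda ND}\rangle$. Consequently
$$t\mapsto M_t\big(e^{(\lambda-2Kb^2t)ND}\big)\ \text{ is non-increasing on }[0,1]\text{ if }\lambda\ge2Kb^2. \tag{12}$$

At $t=0$ the sites decouple. So $M_0(\Phi)=M_0(1)Q(\Phi)$ for a product law $Q$, and by (2)
$$\log M_0(1)=\sum_la_l\sum_i\big[u_{a_l}(h_{li})-h_{li}^2/2\beta\big]+o(N),\qquad h_{li}=\beta\,\xi_i\cdot v_l .$$
As $b\to0$, $u_a-\log\cosh$ tends to zero uniformly, together with two derivatives. Moreover $u_a'(\beta m_a)=m_a$. The function $u_a(h)-h^2/2\beta$ is therefore maximal at $\pm\beta m_a$, and lies below its maximum by at least a constant times $(|h|-\beta m_a)^2$. By (4), for some $\eta_1>0$,
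$$e^{N\gamma}M_0(1)\lesssim\exp N\sum_l[\varphi(a_l)-\eta_1a_ld_l^2], \tag{13}$$
with $\simeq$ when $d_1=d_2=0$.

Under $Q$, the single-site means of one spin, and of a product of two replicas of one system, are bounded Lipschitz functions of $h_{li}$. At $h_{li}=\pm\beta m_{a_l}$ they equal $\pm m_{a_l}$ and $q_{a_l}$. By (2), each overlap therefore has mean $\bar q+O(d_1+d_2)+o(1)$. Each overlap is also an average of $N$ independent signs. The inequalities of Hoeffding and Hölder then give
$$Q(e^{\lambda ND})\lesssim e^{C\lambda N(d_1^2+d_2^2)}\qquad\text{for }0\le\lambda\le\lambda_0=1/(16k^2). \tag{14}$$

Take $4Kb^2\le\lambda_0$, and combine (13) and (14) with (12) at $\lambda=2Kb^2$. The result is
$$\mathbb EY(v_1)^{a_1}Y(v_2)^{a_2}\lesssim\exp N\sum_l[\varphi(a_l)-(\eta_1a_l-C'b^2)d_l^2].$$
For small $b$ this proves (ii). It also proves (i), upon choosing $a_2=0$ and $d_2=0$.

For (iii) and (iv) we take the exponents and vectors of (10), so that $d_1=d_2=0$. Now (12) at $\lambda=\lambda_0$ gives $M_t(e^{\lambda_0ND/2})\lesssim M_0(1)$ for all $t$. Put $\ell_B(t)=\log[M_0(1)/M_t(1_B)]$. By Jensen's inequality, both $M_t(D1_B)$ and $M_t(\langle D\rangle1_B)$ are at most
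$$M_t(1_B)\,\frac{2\ell_B(t)+o(N)}{\lambda_0N}.$$
If $B$ is the whole space, (11) gives $|\ell_B'|\le C(\ell_B+o(N))$ with $\ell_B(0)=0$. Gronwall's lemma then yields (iii). For general $B$, (11) gives $-\ell_B'\le C(\ell_B+o(N))$. Hence $\ell_B(1)=o(N)$ implies $\ell_B(0)=o(N)$, which is (iv). ∎

### 3.3. Weight of the dividing surface

**Lemma 3.** *For $T<1$, $n>0$ and sufficiently small $\alpha$ we have $\mathbb EZ^n\simeq e^{N\varphi(n)}$, and:*

*(i) $\pi(\partial\Omega_1)\lesssim e^{-N\Delta}$;*

*(ii) $\nu_s(x)\lesssim e^{N\Delta}\pi(x)$, uniformly in $s$ and $x$;*

*(iii) $\nu_0(\Omega_1)\to1$, $\nu_n(\Omega_2)\to1$, and $\pi(\Omega_1),\pi(\Omega_2)\gtrsim1$;*

*(iv) if $A\subset\Omega_1$ and $\pi(A)\gtrsim1$, then $\nu_0(A)\gtrsim1$.*

*Proof.* Since $p=o(N)$, every set $\mathbf m(S)$ contains an $o(1)$-net $\mathcal N_S$ of size $e^{o(N)}$. By (5),
$$Z_S\lesssim\max_{v\in\mathcal N_S}Y(v),\qquad Y(v)\lesssim Z\ \text{ for all }v. \tag{15}$$
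Parts (i) and (iii) of Lemma 2 now give the value of $\mathbb EZ^n$. Statement (ii) follows from (15), Lemma 2(iii) and (9). In the same way $\nu_0,\nu_n\lesssim\pi$.

Switching one bond changes any $Z_S$ by a bounded factor, so
$$Z^n\le C\,(Z_{S_1}Z_{S_1^c})^{n/2}\quad\text{on }\partial\Omega_1. \tag{16}$$
Statement (i) follows from (15) and Lemma 2(ii).

Outside $\Omega_1$ we have $Y(m_n\mathbf e_1)^n\lesssim[Y(m_n\mathbf e_1)Z_{S_1^c}]^{n/2}$. Hence $\nu_0(\Omega_1^c)\lesssim e^{-N\Delta}$, again by Lemma 2(ii). The same argument applies to pattern 2, and (iii) follows.

In (iv) we have $Z\le2Z_{S_1}$ on $A$, so some $v\in\mathcal N_{S_1}$ satisfies $\mathbb E1_AY(v)^n\gtrsim e^{N\varphi(n)}$. Lemma 2(i) forces $v=\pm m_n\mathbf e_1+o(1)$. Then $Y(v)\simeq Y(m_n\mathbf e_1)$ for every geometry, which gives the claim. ∎

## 4. Absence of further bottlenecks

Lemma 3 exhibits a barrier of height $N\Delta$, and a family of measures which crosses it. We still have to show that the dynamics can follow this family.

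### 4.1. Geometries with a concave log-weight

This subsection applies for all $\alpha$ and $T$. We call $\nu\propto Pe^U$ *regular* if $U$ is smooth on the solid cube $0\le x_e\le1$, with $|\partial_eU|\le C|J_e|$ and $|\partial_e^2U|\le CJ_e^2$. Every measure proportional to $PF$, with $F$ as in Lemma 1, is regular.

Conditioning on sufficiently many replicas makes $U$ concave. For Gaussian bonds this observation gives access to the Brascamp–Lieb inequality, as used in [9]. For binary bonds we need the following substitute. Its proof starts from the sequential coupling of Marton [20].

**Lemma 4.** *If $\nu$ is regular and $U$ is concave, then uniformly in $A$ and $f$*
$$\nu(\partial A)\gtrsim\min\{\nu(A),\nu(A^c)\},\qquad{\rm Var}_\nu f\lesssim\mathcal D_\nu(f).$$

*Proof.* The second claim follows from the first by Cheeger's inequality [21]. Put $\theta=\nu(\partial A)/\min\{\nu(A),\nu(A^c)\}$. We may assume $\theta\le N^{-40}$. Let $r_e(x)$ be the conditional probability under $\nu$ that $x_e=1$, given the other bonds. The ratio $r_e/\rho$ is bounded above and away from zero, and
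$$w_e:=r_e/\rho-1=(1-\rho)\,\partial_eU+O(J_e^2). \tag{17}$$

*Step 1: the two sides have almost equal bond probabilities.* Order the bonds. Generate $x\sim\nu(\cdot|A)$ and $y\sim\nu(\cdot|A^c)$ bond by bond, using the same uniform variable for $x_e$ and $y_e$. Let $p_e$ and $p'_e$ be their conditional probabilities of being one, given the earlier bonds. We write $\mathbf P$ and $\mathbf E$ for this coupling.

If $\psi$ does not depend on $x_e$, then
$$\big|\mathbf E[(x_e-r_e)\psi\,|\,x_{<e}]\big|\le\|\psi\|_\infty\,\mathbf P(x\in\partial A\,|\,x_{<e}),$$
since pairs $\{x,x^e\}\subset A$ contribute zero. The last probability is at most $N^{-20}$, except on an event of probability at most $N^{-20}$. As $\rho\ge1/N$, these errors contribute only $O(1)$ to the sums below, and we omit them. The choices $\psi=1$ and $\psi=w_e$ give
$$p_e=\rho\,(1+\mathbf E[w_e|x_{<e}]),\qquad \mathbf E[w_e|x_{\le e}]=p_e/\rho-1+O(J_e^2),$$
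and likewise for $y$. In particular $p_e$ and $p_e'$ are of order $\rho$, and $\mathbf E|x_e-y_e|=O(\rho|J_e|)$.

Given the coupling up to bond $e$, the law of the rest of $x$ depends only on $x_{\le e}$, and similarly for $y$. Therefore
$$\mathbf E\,(w_e(x)-w_e(y))(x_e-y_e)=\mathbf E(p_e-p'_e)^2/\rho+O(\rho|J_e|^3).$$
Concavity gives $\sum_e(\partial_eU(x)-\partial_eU(y))(x_e-y_e)\le0$. With (17) and (3) we obtain
$$\sum_e\mathbf E(p_e-p'_e)^2/\rho=o(N). \tag{18}$$

*Step 2: a little noise makes their relative entropy small.* Fix $0<\delta<1/2$. Obtain $\tilde x$ and $\tilde y$ by refreshing each bond independently with probability $\delta$, using the law $P$. Given all of $x$ and $y_{<e}$, the probability that $y_e\ne x_e$ is $(p_e-p_e')_+/p_e$ if $x_e=1$, and $(p_e'-p_e)_+/(1-p_e)$ if $x_e=0$.

Given $x$, the law of $\tilde x$ is a product. Convexity and the chain rule thus bound the relative entropy ${\rm KL}(\tilde y\|\tilde x)$ of the two laws by
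$$\sum_e\mathbf E\,{\rm KL}\big({\rm law}(\tilde y_e|x,y_{<e})\,\big\|\,{\rm law}(\tilde x_e|x_e)\big).$$
The conditional variance of $\tilde x_e$ is of order $\delta$ if $x_e=1$, and of order $\delta\rho$ if $x_e=0$. Bounding each term by its $\chi^2$-divergence, we find
$${\rm KL}(\tilde y\|\tilde x)\le\frac C\delta\sum_e\mathbf E(p_e-p'_e)^2/\rho+O(1)=o(N). \tag{19}$$

*Step 3: the noise rarely crosses a thin boundary.* Perform the refreshments in order, and compare with the procedure which uses $r_e$ instead of $\rho$. The latter preserves $\nu$, so from either starting law it crosses $\partial A$ with probability at most $N^2\theta$. Under it, the likelihood ratio of the two procedures has second moment at most $\prod_e(1+C\delta\rho J_e^2)\le e^{C'\delta N}$. By Cauchy–Schwarz, both $\mathbf P(\tilde x\notin A)$ and $\mathbf P(\tilde y\in A)$ are at most $\zeta=N\sqrt\theta\,e^{C'\delta N}$.

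If $\zeta\le1/2$, then ${\rm KL}(\tilde y\|\tilde x)\ge\frac12\log(1/\zeta)-\log2$. So (19) implies $\zeta\gtrsim1$, that is, $\theta\gtrsim e^{-2C'\delta N}$. As $\delta$ was arbitrary, $\theta\gtrsim1$. ∎

We say that two measures *overlap* if $\sum_x\min\{\nu(x),\nu'(x)\}\gtrsim1$.

**Lemma 5.** *Let $r=o(N)$, and let $\omega(x)$ be the maximum of $|X(\sigma)-X(\sigma')|$ over states differing in at most $r$ sites. Two regular measures with $|U-U'|\le C\omega+o(N)$ overlap.*

*Proof.* For such states, (3) shows that the sum of $\rho J_e^2$ over bonds with $\sigma_e\ne\sigma'_e$ is $o(N)$. Hence $P(\omega>\epsilon N)\lesssim4^Ne^{-t\epsilon N}$ for all fixed $t,\epsilon>0$.

The sequential conditional probabilities of a regular measure are $\rho(1+O(|J_e|))$, so $\mathbb E(\nu/P)^2\le e^{CN}$. By Cauchy–Schwarz, there is $\epsilon_N\to0$ such that both measures give mass $1-o(1)$ to $\{\omega\le\epsilon_NN\}$. On this set their ratio is $e^{o(N)}$. ∎

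### 4.2. Geometries shared between two patterns

**Lemma 6.** *Under the conditions of Lemma 3, and for any sequence $s=s_N\in[0,n]$, if $\nu_s(A)\gtrsim1$ and $\nu_s(A^c)\gtrsim1$ then $\nu_s(\partial A)\gtrsim1$.*

*Proof.* Suppose that $\nu_s(\partial A)\le e^{-3\epsilon N}$ along a subsequence. Write the product in (10) as $Y_1^{a_1}Y_2^{a_2}$. Given the replicas, the geometry has the law
$$\nu^{\vec\sigma}\propto P\,\exp\Big[\sum_{\sigma\in\vec\sigma}X(\sigma)-\sum_l(k-a_l)\log Y_l\Big].$$
The exponent is concave in $x$, so Lemma 4 applies.

By Markov's inequality, $\nu^{\vec\sigma}(\partial A)\le e^{-2\epsilon N}$ outside a set of $\hat\nu_s$-measure $e^{-\epsilon N}$. By Lemma 4, each remaining $\vec\sigma$ belongs to one of the sets
$$B_+=\{\vec\sigma:\nu^{\vec\sigma}(A^c)\le e^{-\epsilon N}\},\qquad B_-=\{\vec\sigma:\nu^{\vec\sigma}(A)\le e^{-\epsilon N}\}.$$
The hypotheses then give $\hat\nu_s(B_\pm)\gtrsim1$, and Lemma 2(iv) gives $Q(B_\pm)\gtrsim1$.

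By concentration for product measures [20], some element of $B_+$ and some element of $B_-$ differ in only $o(N)$ sites. Their conditional measures overlap, by Lemma 5. But the definition of $B_\pm$ bounds their common mass by $2e^{-\epsilon N}$, a contradiction. ∎

## 5. Lifetime of the tailored geometry

We can now combine the static estimates with Lemma 6.

**Theorem 1.** *For every $T<1$ and $n>0$ there is $\alpha_0(T,n)>0$ such that, for $0<\alpha<\alpha_0$,*
$$\frac1N\log\tau\ \longrightarrow\ \Delta=\tilde\beta\,(f_{n/2}-f_n)$$
*in probability, with $f_a$ given by (7). As $\alpha\to0$,*
$$\Delta=\tfrac18\,\alpha\tilde\beta^2m_*^4+O(\alpha^2). \tag{20}$$
*Moreover, there is $C_0(T,n)$ such that, with probability tending to one, the states with $d_{m_n}(\mathbf m(\sigma))>C_0\sqrt\alpha$ have total Gibbs weight at most $1/N$ at all times up to $e^{2N\Delta}$.*

*Proof.* Formula (20) follows from (8) and (9). By stationarity of $\pi$, the process visits a set $B$ before time $t$ with probability at most
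$$(1+N^2t)\,\pi(B)/\pi(\Omega_1). \tag{21}$$
Taking $B=\partial\Omega_1$ and using Lemma 3, we see that $\tau>e^{N(\Delta-\epsilon)}$ with probability tending to one, for every $0<\epsilon<\Delta$.

For the last assertion let $S=\{\sigma:d_{m_n}(\mathbf m(\sigma))^2>3\Delta/\eta\}$. Then (15) and Lemma 2(i) give $\pi(Z_S>Z/N)\lesssim e^{-3N\Delta}$, and we apply (21) again.

It remains to bound $\tau$ from above. Put $t=e^{N(\Delta+\epsilon)}$, and let $f(x)$ be the probability that the process started at $x$ stays in $\Omega_1$ until time $t$. By the spectral theorem for the process killed outside $\Omega_1$, the Dirichlet form of $f$ is at most $\sup_{\lambda\ge0}\lambda e^{-2\lambda t}\le1/t$.

Define $\bar\nu(x)=\max_s\nu_s(x)$. Since $|\partial_s\log\nu_s(x)|\le CN^2$, this measure has total mass $O(N^2)$. Lemma 3(ii) gives $\mathcal D_{\bar\nu}(f)\lesssim e^{-\epsilon N}$. For the level sets $A_u=\{f>u\}\subset\Omega_1$, Cauchy–Schwarz now yields
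$$\int_0^1\bar\nu(\partial A_u)\,du\le\sum_x\bar\nu(x)\sum_e|f(x^e)-f(x)|\lesssim e^{-\epsilon N/2}.$$

Suppose that $\tau>t$ has probability at least $2\zeta>0$ along a subsequence. Then $\pi(A_u|\Omega_1)\ge\zeta$ for all $u<\zeta$. So one of these sets, say $A$, satisfies
$$\pi(A)\gtrsim1,\qquad \nu_s(\partial A)\lesssim e^{-\epsilon N/2}\ \text{ for all }s .$$
Lemma 3 gives $\nu_0(A)\gtrsim1$ and $\nu_n(A)\to0$. By continuity, there is an $s$ with $\nu_s(A)=\min\{\nu_0(A),1/2\}$. This contradicts Lemma 6. ∎

At low load the neurons thus jump directly between pure retrieval states, without passing through mixtures. Their own barriers stay of order $N$ as $\alpha\to0$, whereas (20) vanishes. The cross-talk between patterns is what allows the geometry to hold on to one of them.

The lower bound on $\tau$ used only stationarity. Hence no other dynamics which preserves $\pi$, and switches single bonds at a polynomially bounded total rate, can escape with a smaller exponent.

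## 6. Relaxation at arbitrary load

Formula (20) suggests that the geometry can be made ever more persistent by storing more patterns. We next show that this growth must stop.

**Theorem 2.** *For all $\alpha,T,n>0$, with probability tending to one over the patterns,*
$$\frac1N\log t_{\rm rel}\le o(1)+\begin{cases}n\,g(\beta),&n\le1,\\ g(\tilde\beta)+(n-1)\log2,&n\ge1,\end{cases}$$
$$\frac1N\log t_{\rm rel}\ge\tfrac18\min\{\alpha\tilde\beta^2,\kappa\tilde\beta\}-(n+2)\log2-o(1),$$
*where $\kappa>0$ is the absolute constant in (4).*

Since $g(\beta)\le\beta/2$, the exponent is of exact order $\tilde\beta$ as $T\to0$ at fixed $\alpha$ and $n$. Since $g(\beta)=0$ for $\beta\le1$, relaxation is subexponential at every load when $n\le1$ and $T\ge1$. This includes the part $1\le T<\sqrt\alpha$ of the spin-glass phase of [7]. The upper bound also limits lifetimes: if $\pi(\Omega_1)\le1/2$, then $\tau>t$ has probability at most $e^{-t/2t_{\rm rel}}$.

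### 6.1. Upper bound

For $n>1$, the ratio of the equilibrium measures with parameters $(n,\beta)$ and $(1,n\beta)$ varies by at most a factor $2^{(n-1)N}$. Their Poincaré constants for $\mathcal D$ differ by at most this factor. It therefore suffices to treat $n\le1$, which we do by a decomposition argument in the spirit of [22].

Call $\nu$ *fluid* if ${\rm Var}_\nu f\lesssim\mathcal D_\nu(f)$ for all $f$. For overlapping fluid measures, integration against $\min\{\nu,\nu'\}$ gives
$$[\nu(f)-\nu'(f)]^2\lesssim\mathcal D_\nu(f)+\mathcal D_{\nu'}(f). \tag{22}$$

*Step 1: slices are fluid.* Partition the sites into $O(N^{3/4})$ classes. A *slice* $\Gamma$ is the set of states with a prescribed number of positive spins in each class. Put $V_\Gamma=2^{-N}\sum_{\sigma\in\Gamma}e^{X(\sigma)}$ and $\nu_\Gamma\propto PV_\Gamma^n$.

This measure is a mixture, over $\sigma\in\Gamma$, of the measures proportional to $Pe^{X(\sigma)}V_\Gamma^{n-1}$. These are fluid by Lemma 4. The mixture weights are uniform up to $e^{o(N)}$, by Lemma 1 and the permutation symmetry of $G$. Components whose states differ by one exchange of spins overlap, by Lemma 5. Random exchanges on a slice have a polynomial Poincaré constant [23]. The law of total variance and (22) therefore show that $\nu_\Gamma$ is fluid.

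The same argument, with single flips and gauge symmetry, applies to the measure $\nu_\square$ associated with the whole cube.

*Step 2: covering $\pi$ by slices.* For each $\sigma$ choose a net point $v$ within $o(1)$ of $\mathbf m(\sigma)$. Classify the sites by rounding $\xi_i\cdot v$ to multiples of $N^{-1/4}$, and take the slice $\Gamma$ containing $\sigma$. This produces $e^{o(N)}$ pairs $(v,\Gamma)$, with $v\cdot\mathbf m=|v|^2+o(1)$ on $\Gamma$. By (5),
$$Z^n\lesssim\sum_{(v,\Gamma)}\big(e^{\beta N|v|^2/2}V_\Gamma\big)^n. \tag{23}$$

*Step 3: contracting a slice.* Fix a pair $(v,\Gamma)$ and $\theta\in[0,1]$. Flip each spin of a state in $\Gamma$ independently with probability $(1-\theta)/2$, and let $\Gamma_\theta$ be a most probable resulting slice. Its probability is $\gtrsim1$. Each of its class counts is within one of its mean, as holds for the mode of any sum of independent Bernoulli variables [24]. Hence $v\cdot\mathbf m=\theta|v|^2+o(1)$ on $\Gamma_\theta$, and so $|\mathbf m|^2\ge\theta^2|v|^2-o(1)$ there. By (5),
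$$\Lambda_\theta\,\nu_{\Gamma_\theta}\lesssim\pi,\qquad \Lambda_\theta:=\mathbb E\big(e^{\beta N\theta^2|v|^2/2}V_{\Gamma_\theta}\big)^n/\mathbb EZ^n. \tag{24}$$
By Lemma 1, $\Lambda_\theta\simeq e^{nNF_\theta}W(\Gamma_\theta)/\mathbb EZ^n$, where
$$F_\theta=\tfrac12\beta\theta^2|v|^2+\frac1N\log\frac{|\Gamma_\theta|}{2^N},\qquad W(B)=\mathbb E\Big(\frac1{|B|}\sum_{\sigma\in B}e^{G(\sigma)}\Big)^n .$$

We first compare the factors $W$. Some fixed set of flips maps a subset $B\subset\Gamma$ with $|B|\gtrsim|\Gamma|$ into $\Gamma_\theta$. Random permutations within classes show that $\lceil N|\Gamma|/|B|\rceil$ images of $B$ suffice to cover $\Gamma$. Hence $W(\Gamma)\lesssim W(B)$. Gauge symmetry, and Jensen's inequality for the average over these permutations, give $W(B)\le W(\Gamma_\theta)$.

We next compare the exponents $F$. The entropy deficit of a spin with mean $y$ is $\sum_{j\ge1}y^{2j}/(2j(2j-1))$, so $F_\theta\ge\theta^2F_1-o(1)$. Also $2^{-N}|\Gamma|e^{\beta N|v|^2}\lesssim\prod_i\cosh(\beta\xi_i\cdot v)$, so $F_1\le g(\beta)+o(1)$ by (2). Thus $\Lambda_1\lesssim e^{nNg(\beta)}\Lambda_\theta$, and (24) becomes
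$$\Lambda_1\nu_{\Gamma_\theta}\lesssim e^{nNg(\beta)}\pi\qquad(0\le\theta\le1). \tag{25}$$

*Step 4: joining the slices.* Let $\theta$ decrease from 1 to 0 in steps of $1/N$. Every state in one slice is within distance $o(N)$ of the next slice, and conversely. Consecutive measures therefore overlap, by Lemma 5. Since $|\Gamma_0|\simeq2^N$, covering the cube by gauge images of $\Gamma_0$ gives $\mathbb EV_{\Gamma_0}^n\simeq\mathbb EV_\square^n$. Hence $\nu_{\Gamma_0}$ overlaps $\nu_\square$, and (25) also holds for $\nu_\square$.

Summing (22) along this path gives
$$\Lambda_1\sum_x\nu_\Gamma(x)[f(x)-\nu_\square(f)]^2\lesssim e^{nNg(\beta)}\mathcal D_\pi(f).$$
Summation over the pairs in (23) yields ${\rm Var}_\pi f\lesssim e^{nNg(\beta)}\mathcal D_\pi(f)$, as required.

### 6.2. Lower bound

Write $\mathbf m=\mathbf m(\sigma)$ and $d=d_1(\mathbf m)$, with primes for a second state. Since $|\mathbf m|^2\le N^{-1}\sum_i|\xi_i\cdot\mathbf m|$, properties (2) and (4) give $1-|\mathbf m|^2\ge\kappa d^2-o(1)$. If $\sigma\in S_\mu$ and $\sigma'\notin S_\mu$, then $|R|\le d+d'+o(1)$. Hence $2-|\mathbf m|^2-|\mathbf m'|^2\ge\kappa R^2/2-o(1)$.

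Put $\Psi=\tilde\beta/2+\alpha\tilde\beta^2/4$ and $\ell=\frac18\min\{\alpha\tilde\beta^2,\kappa\tilde\beta\}$. By Lemma 1, the product of the Boltzmann factors of $\sigma$ and $\sigma'$, raised to the power $n/2$, has mean
$$\simeq\exp N\big[\tfrac14\tilde\beta(|\mathbf m|^2+|\mathbf m'|^2)+\tfrac18\alpha\tilde\beta^2(1+R^2)\big]\lesssim e^{N(\Psi-\ell)} .$$
Therefore $\mathbb E(Z_{S_\mu}Z_{S_\mu^c})^{n/2}\lesssim4^Ne^{N(\Psi-\ell)}$. The single state $\xi^\mu$ gives $\mathbb EZ_{S_\mu}^n\gtrsim2^{-nN}e^{N\Psi}$.

We may assume $\ell>(n+2)\log2$. Outside $\Omega_\mu$ we have $Z_{S_\mu}\le Z_{S_\mu^c}$, so those geometries contribute negligibly to $\mathbb EZ_{S_\mu}^n$. With (16) we obtain
$$\pi(\Omega_\mu)\gtrsim e^{N[\ell-(n+2)\log2]}\,\pi(\partial\Omega_1)\qquad(\mu=1,2).$$
The test function $1_{\Omega_1}$ completes the proof of Theorem 2. ∎

## 7. Conclusion

We have determined, at low load, how long an adiabatically evolving geometry stays tailored to one pattern. The answer is contained in the equilibrium theory of [7], provided that theory is evaluated at both $n$ and $n/2$. The exponent grows linearly with the load at first, but never exceeds a ceiling set by the two temperatures. For $n\le1$ and $T\ge1$ the geometry relaxes in subexponential time at every load.

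The threshold $\alpha_0(T,n)$ in Theorem 1 is not explicit, and the exact exponent at larger loads remains open. There we expect the two halves of the replicas to develop a mutual overlap, similar to the one which destabilizes non-condensed retrieval states in [7]. Our results also rely on the strictly adiabatic definition of the model. If the neurons need time to cross their own barriers, those barriers should enter the lifetime as well.
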